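# Convergence of an exchange method for nonlinear programming with transient stability constraints on an infinite horizon

Claude

*Autonomous unpublished manuscript*

**Abstract** Optimal power flow with transient stability constraints (OTS) is a semi-infinite program indexed by time. Tong, Wu and Zhou (Comput. Optim. Appl. 45:495–520, 2010) proved that, on a finite time interval, their exchange method has a KKT accumulation point if the primal-dual iterates are bounded. On $[0,\infty)$ even a global minimizer may fail their KKT system. We extend the theorem to this case, using growing horizons. We assume that, near an accumulation point, almost admissible trajectories stay close to a compact set with an energy function and finitely many critical elements. These may be hyperbolic equilibria, hyperbolic closed orbits, or strictly admissible equilibria whose only imaginary eigenvalue is a simple zero. Closed orbits also require $C^2$ constraints and sufficiently small tolerances. The point is then feasible for all time and satisfies a Fritz John system whose multipliers lie on a finite chain of connecting orbits. Under a constraint qualification it is a KKT point of this system. No bound on multipliers or sensitivities is assumed. For a controlling saddle with a transversal exit, the system becomes a classical one with one extra inequality, whose violation decays exponentially with the horizon.

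**Keywords** Optimal power flow · Transient stability constraint · Semi-infinite programming · Exchange method · Infinite horizon

## 1 Introduction

After a fault is cleared, a power system evolves according to differential and algebraic equations. Once the algebraic variables are eliminated, as in [3, 19], the model reads

$$\dot x=F(x,w),\qquad x(0)=\xi(w). \tag{1.1}$$

Here $w\in R^n$ is the operating point, $x\in R^d$ is the state, and $\xi(w)$ is the state at clearing. Let $x(t,w)$ be the solution. The OTS problem is the semi-infinite program (SIP)

$$\begin{aligned}\min_w\quad&f(w)\\ \text{s.t.}\quad&c(w)=0,\qquad g(w,s)\le0\quad(s\in S),\\ &h(w,t)\equiv H(x(t,w),w)\le0\quad(t\in\mathbb T).\end{aligned}\tag{1.2}$$

The function $c$ contains the power flow equations, $g$ the static and fault-on limits, and $H=(H_1,\dots,H_m)^T$ the post-fault limits. We take $\mathbb T=[0,T]$ if $T<\infty$ and $\mathbb T=[0,\infty)$ if $T=\infty$.

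The SIP formulation is due to Chen et al. [3]. Tong, Wu and Zhou [19] solved it by an exchange method, building on [20] and the classical scheme of [2]. Their Theorem 3.1 says that, for $T<\infty$, a bounded primal-dual sequence has a subsequence converging to a KKT point. Fu et al. [9] obtained finite termination at feasible approximate KKT points. Recently, Bigi and Tomassini [1] treated nonsmooth data and allowed a constraint qualification in place of bounded multipliers. All these results concern compact index sets.

Stability, however, is a requirement for all future time, and a finite-horizon optimizer may exploit the truncation by losing stability just after the horizon. As the horizon grows, the active times can escape to infinity, the constraint gradients can blow up, and the multipliers can tend to zero. The limit may then have no active constraint although $\nabla f\ne0$ (Example 5.1).

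Existing work on noncompact problems does not cover this behavior. Jungen, Djelassi and Mitsos [11] treat unbounded variables, but with globally solved subproblems. The optimality conditions of Mordukhovich and Nghia [15] require bounded constraint gradients. In infinite-horizon control, Khlopin [12] studies limits of costate arcs, and Tauchnitz [18] treats state constraints in spaces of functions converging at infinity. Stability boundaries are described by stable manifolds in [4, 8]. Fisher [7] uses this description, under hyperbolicity, transversality and nonresonance assumptions, to design convergent algorithms for safety margins. Exponential decay of a finite-horizon multiplier near an unstable state also appears in [21]. To our knowledge, no KKT convergence theorem for an exchange method is available for (1.2) with $T=\infty$.

Theorem 3.1 below provides one, under the dynamical hypotheses of Assumption 2.2 and an additional accuracy condition when closed orbits occur. It identifies the multipliers that escape to infinity and proves that they cannot all vanish after normalization. Invariant manifolds need not intersect transversally, and contacts with the constraints may be degenerate. For $T<\infty$ the theorem contains that of [19]; we claim no novelty for this case. The proof combines broken trajectories from Morse theory [17], exponential dichotomies [5], and the concentration-compactness viewpoint [13].

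Section 2 gives the assumptions and the adjoint estimates. Section 3 presents the optimality system, the algorithm and the convergence theorem. Section 4 sharpens the result for a controlling unstable equilibrium. Examples follow in Sect. 5, and Sect. 6 concludes.

We write $F_x,F_w$ for partial Jacobians, $\nabla$ for the transposed Jacobian in $w$, $\|\cdot\|$ for the Euclidean norm, and $|\sigma|$ for the total mass of a nonnegative (vector) measure. Vector inequalities hold componentwise. The letter $M$ denotes constants that may change from line to line.

## 2 Formulation of OTS problems

### 2.1 Assumptions on the SIP problem

The first assumption is in force throughout.

**Assumption 2.1** The functions $f,c,\xi,F,H$ are $C^1$. The set $S$ is a compact metric space, and $g$ and $\nabla g$ are continuous. The solution $x(\cdot,w)$ exists on $\mathbb T$ for every $w$.

The second is needed only for $T=\infty$, and only at the point $w^*$ under study.

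**Assumption 2.2** There are a compact set $K\subset\{x:H(x,w^*)\le0\}$ and $N<\infty$ distinct equilibria or closed orbits of $F(\cdot,w^*)$ in $K$, called *critical elements*, with the following properties.

- **(A1)** For each $\rho>0$ there is $\delta>0$ such that $\operatorname{dist}(x(t,w),K)\le\rho$ whenever $\|w-w^*\|\le\delta$ and $h(w,\cdot)\le\delta$ on $[0,t]$.
- **(A2)** Some continuous $E:K\to R$ is constant on each critical element and strictly decreasing along all other trajectory segments of $F(\cdot,w^*)$ in $K$.
- **(A3)** Each critical element is hyperbolic, or is an equilibrium $e$ with $H(e,w^*)<0$ at which the only eigenvalue of $F_x$ on the imaginary axis is an algebraically simple zero.

Condition (A1) holds with $K=\{H(\cdot,w^*)\le0\}$ if the sets $\{H(\cdot,w)\le\delta\}$ are uniformly bounded for $w$ near $w^*$ and small $\delta>0$. A much smaller $K$ often suffices, and the energy function $E$ is needed only on $K$. Condition (A3) admits strictly admissible saddle-nodes.

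### 2.2 Jacobian computation

We use the standard adjoint form of the sensitivity equations. Fix $w$, evaluate derivatives at $(x(t,w),w)$, and let $\Phi(t',t)$ be the transition matrix of $\dot z=F_xz$.

**Proposition 2.1** *Let $\sigma$ be a finite $R^m$-valued measure with compact support in $\mathbb T$. Define its adjoint arc by $p(t)=\int_{[t,\infty)}\Phi(t',t)^TH_x^T\,d\sigma(t')$. For $a<b$ in $\mathbb T$,*

$$p(a)-p(b)=\int_a^bF_x^Tp\,dt+\int_{[a,b)}H_x^T\,d\sigma, \tag{2.1}$$

*and*

$$\int\nabla h(w,t)\,d\sigma=\nabla\xi\,p(0)+\int F_w^Tp\,dt+\int H_w^T\,d\sigma. \tag{2.2}$$

*Moreover, any solution of (2.1) satisfies, for every $C^1$ vector field $V$ on $R^d$,*

$$p(a)^TV(x(a))-p(b)^TV(x(b))=\int_a^b(F_xV-V'F)^Tp\,dt+\int_{[a,b)}(H_xV)^Td\sigma. \tag{2.3}$$

*Proof* Equation (2.1) follows from $\partial_t\Phi(t',t)^T=-F_x^T\Phi(t',t)^T$. For (2.2), insert

$$x_w(t,w)=\Phi(t,0)\xi'(w)+\int_0^t\Phi(t,t')F_w\,dt'$$

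into $h_w=H_xx_w+H_w$ and apply Fubini's theorem. Equation (2.3) is the product rule. □

Taking $V=F(\cdot,w)$ shows that $p^TF$ is constant on intervals without mass of $\sigma$.

### 2.3 Estimates near critical elements

Let $e$ be an equilibrium as in (A3), and put $B=-F_x(e,w^*)^T$. Split $q=q^-+q^0+q^+$ according to the sign of the real parts of the eigenvalues of $B$. Choose inner products on the three subspaces, with norms $\|\cdot\|_e$, and $\eta>0$ such that

$$\langle Bq^-,q^-\rangle\le-2\eta\|q^-\|_e^2,\qquad \langle Bq^+,q^+\rangle\ge2\eta\|q^+\|_e^2.$$

Set $\|q\|_e=\max\{\|q^-\|_e,\|q^0\|_e,\|q^+\|_e\}$. The next lemma is a form of the usual cone criterion.

**Lemma 2.1** *Let $q\ne0$ solve $\dot q=-F_x^Tq$ along a trajectory segment on which $(x,w)$ is sufficiently close to $(e,w^*)$.*

(i) *If $\|q^-(t)\|_e=\|q(t)\|_e$, then at all earlier times $q^-$ is strictly the largest component and $\frac d{dt}\|q\|_e\le-\eta\|q\|_e$.*

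(ii) *If $\|q^+(t)\|_e=\|q(t)\|_e$, then at all later times $q^+$ is strictly the largest component and $\frac d{dt}\|q\|_e\ge\eta\|q\|_e$.*

*Proof* In a small neighborhood, $\|\dot q-Bq\|_e\le\frac\eta2\|q\|_e$. When $q^-$ attains the maximum, its norm has derivative at most $-\frac32\eta\|q\|_e$. The norm of any component tied with it has derivative at least $-\frac\eta2\|q\|_e$. Thus $q^-$ is strictly largest just before such a time, and after a tie it ceases to be largest. The closed set $\{t:\|q^-\|_e=\|q\|_e\}$ is therefore an initial interval, with a tie possible only at its right end. This proves (i), and time reversal gives (ii). □

The following estimate does not depend on the length of the time interval.

**Lemma 2.2** *Let $C$ be a critical element as in (A3). There are $\rho,M>0$ with the following property. Suppose that $\|w-w^*\|\le\rho$, that a trajectory of $F(\cdot,w)$ stays within $\rho$ of $C$ on $[a,b]$, and that $p$ satisfies (2.1) on all subintervals, with $\sigma\ge0$ carried by $[a,b)$. If $C$ is not hyperbolic, suppose also that $\sigma=0$. Then*

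$$\int_a^b\|p\|\,dt\le M\big(\|p(a)\|+\|p(b)\|+|\sigma|+R\big), \tag{2.4}$$

*where $R=0$ for a hyperbolic equilibrium, $R=\int_a^b|p^TF|\,dt$ for a closed orbit, and $R=\|\int_a^bp\,dt\|$ for a nonhyperbolic equilibrium.*

*Proof* Let $C$ be a hyperbolic closed orbit. By Floquet theory, a solution $q$ of $\dot q=-F_x^Tq$ along a trajectory $\gamma$ in $C$ splits into three parts, with uniformly bounded projections. One decays exponentially forward, one decays exponentially backward, and one is periodic. The periodic part is bounded by a multiple of the constant $|q^TF|$. Hence, for some $L>0$ independent of $\gamma$ and $q$,

$$\|q(0)\|\le\tfrac18\big(\|q(-L)\|+\|q(L)\|\big)+M|q(0)^TF(\gamma(0),w^*)|.$$

For a hyperbolic equilibrium the same inequality holds without the last term. In that case the terms $|p^TF|$ are omitted below.

Let $t\in[a+L,b-L]$. Choose $\gamma(0)\in C$ nearest to $x(t)$, and take $q(0)=p(t)$. Write $m(t)$ for the mass of $\sigma$ on $[t-L,t+L)$. Continuous dependence and variation of constants give

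$$\|p(t\pm L)-q(\pm L)\|\le\varepsilon(\rho)\|p(t)\|+Mm(t),$$

where $\varepsilon(\rho)\to0$ as $\rho\to0$. Also $F(x(t),w)-F(\gamma(0),w^*)$ is uniformly small. For small $\rho$ we obtain

$$\|p(t)\|\le\tfrac14\big(\|p(t-L)\|+\|p(t+L)\|\big)+M\big(m(t)+|p(t)^TF|\big).$$

Integration yields

$$\int_{a+L}^{b-L}\|p\|\,dt\le\tfrac12\int_a^b\|p\|\,dt+M(2L|\sigma|+R).$$

By Gronwall's inequality, the times within $L$ of the endpoints contribute at most $M(\|p(a)\|+\|p(b)\|+|\sigma|)$. This proves (2.4), also when $b-a<2L$.

Now let $C=\{e\}$ be nonhyperbolic and $p\ne0$. Lemma 2.1 gives an initial interval $J_-$ and a final interval $J_+$, possibly empty, on which $p^-$ and $p^+$, respectively, attain the maximum. Then

$$\int_{J_-\cup J_+}\|p\|_e\,dt\le\eta^{-1}\big(\|p(a)\|_e+\|p(b)\|_e\big).$$

On the remaining interval $J_0$ we have $\|p\|_e=\|p^0\|_e>0$. Since $p^0$ lies in a line, it keeps its direction on $J_0$. Therefore

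$$\int_{J_0}\|p\|_e\,dt=\Big\|\int_{J_0}p^0dt\Big\|_e\le\Big\|\int_a^bp\,dt\Big\|_e+\int_{J_-\cup J_+}\|p\|_e\,dt,$$

and (2.4) follows. □

## 3 Iterative algorithm

### 3.1 Optimality conditions of the SIP problem

Let $w^*$ be feasible. In this subsection all functions are evaluated at $w^*$.

A *chain of length $0$* is the trajectory $\gamma_0=x(\cdot,w^*)$ on a compact interval $I_0=[0,\tau]\subset\mathbb T$. For $T=\infty$, a *chain of length $r\ge1$* consists of distinct critical elements $C_1,\dots,C_r$ and trajectories $\gamma_j:I_j\to K$, $0\le j\le r$, called *legs*, such that:

- $\gamma_0=x(\cdot,w^*)$, $I_0=[0,\infty)$, $I_j=R$ for $0<j<r$, and $I_r=(-\infty,0]$;
- $\gamma_{j-1}$ approaches $C_j$ as $t\to+\infty$, and $\gamma_j$ approaches $C_j$ as $t\to-\infty$;
- $\max_iH_i(\gamma_r(0),w^*)=0$.

The first and last legs may lie in critical elements. The last condition is a complementarity condition at infinity: the chain must end on a constraint.

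**Definition 3.1** A *multiplier* at $w^*$ consists of a chain and the following data:

- a number $\alpha\ge0$, a vector $\lambda$, and a measure $\mu\ge0$ on $S$;
- for each leg, an $R^m$-valued measure $\sigma_j\ge0$ on $I_j$ and an arc $p_j\in L^1(I_j;R^d)$;
- for each $C_j$, an $R^m$-valued measure $\nu_j\ge0$ and an $R^d$-valued measure $\pi_j$ on $C_j$.

All measures are finite, and the data are not all zero. The measure $\mu$ is carried by $\{g=0\}$, and the $i$th components of $\sigma_j$ and $\nu_j$ are carried by $\{H_i=0\}$. Finally,

$$p_j(t)=\int_{I_j\cap[t,\infty)}\big(F_x^Tp_j\,dt'+H_x^Td\sigma_j\big), \tag{3.1}$$

$$\int_{C_j}\big((F_xV-V'F)^Td\pi_j+(H_xV)^Td\nu_j\big)=0\quad\forall V\in C^1,\qquad\int_{C_j}F^Td\pi_j\ge0, \tag{3.2}$$

$$\begin{aligned}0={}&\alpha\nabla f+\nabla c\,\lambda+\int_S\nabla g\,d\mu+\nabla\xi\,p_0(0)\\&+\sum_{j=0}^r\int_{I_j}\big(F_w^Tp_j\,dt+H_w^Td\sigma_j\big)+\sum_{j=1}^r\int_{C_j}\big(F_w^Td\pi_j+H_w^Td\nu_j\big).\end{aligned}\tag{3.3}$$

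We call $w^*$ *stationary* if it has a multiplier, and a *KKT point* if it has one with $\alpha=1$.

For $r=0$, Proposition 2.1 turns (3.3) into the classical equation

$$\alpha\nabla f+\nabla c\,\lambda+\int\nabla g\,d\mu+\int\nabla h\,d\sigma_0=0.$$

With $\alpha=1$, Carathéodory's theorem reduces it to the KKT system (3.2) of [19].

At an equilibrium, (3.2) says that $F_x^T\pi_j+H_x^T\nu_j=0$. Thus $\pi_j$ is a Lagrange multiplier for the equation $F(x,w)=0$. At a strictly admissible saddle-node, $F_w^T\pi_j$ is a multiple of the known normal vector to the bifurcation surface [6].

### 3.2 Iterative approach

We call $w$ a *$\delta$-KKT point with horizon $\bar T$* if there are $\lambda$ and finitely supported measures $\mu\ge0$ on $S$ and $\sigma\ge0$ on $[0,\bar T]$ such that

$$\Big\|\nabla f(w)+\nabla c(w)\lambda+\int\nabla g\,d\mu+\int\nabla h\,d\sigma\Big\|\le\delta,\qquad\|c(w)\|\le\delta, \tag{3.4}$$

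$$g(w,\cdot)\ge-\delta\ \text{ on }\operatorname{supp}\mu,\qquad h_i(w,\cdot)\ge-\delta\ \text{ on }\operatorname{supp}\sigma_i\quad(1\le i\le m), \tag{3.5}$$

$$g(w,\cdot)\le\delta\ \text{ on }S,\qquad h(w,\cdot)\le\delta\ \text{ on }[0,\bar T]. \tag{3.6}$$

**Algorithm 3.1**

**Step 0.** Choose positive $\delta_k\to0$ and nondecreasing $T_k\in\mathbb T$ with $T_k\to T$. Choose finite working sets in $S$ and $[0,T_0]$. Put $k=0$.

**Step 1.** Find $w$ and multipliers supported on the working sets that satisfy (3.4) and (3.5) with $\delta=\delta_k$, and such that $g,h\le\delta_k/2$ on the working sets.

**Step 2.** If some $s\in S$ or $t\in[0,T_k]$ violates (3.6) with $\delta=\delta_k$, add it to its working set and return to Step 1.

**Step 3.** Set $w^k=w$. Delete any indices from the working sets, increase $k$ by one, and go to Step 1.

Three comments are in order.

(i) As in [19], we assume that the finite subproblems in Step 1 can be solved. Only approximate KKT points are needed.

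(ii) Each stage ends if its trial points are bounded. Indeed, a new index has a constraint value above $\delta_k$, while the earlier ones have values at most $\delta_k/2$. By uniform continuity the added indices are uniformly separated in the compact sets $S$ and $[0,T_k]$.

(iii) Each $w^k$ is a $\delta_k$-KKT point with horizon $T_k$. The analysis uses only this property, which the iterates of [19] also have, with $T_k=T$.

We first describe the limits of long trajectory segments. Write $x^k=x(\cdot,w^k)$.

**Lemma 3.1** *Let (A1) and (A2) hold. Suppose that $w^k\to w^*$, $\delta_k\to0$, $\tau_k\to\infty$, $h(w^k,\cdot)\le\delta_k$ on $[0,\tau_k]$, and $\max_ih_i(w^k,\tau_k)\ge-\delta_k$. Along a subsequence there are a chain of length $1\le r\le N$ and times $0=a_0^k<\dots<a_r^k=\tau_k$, with $a_j^k-a_{j-1}^k\to\infty$, such that $x^k(a_j^k+\cdot)\to\gamma_j$ locally uniformly on $I_j$ and*

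$$\lim_{L\to\infty}\limsup_{k\to\infty}\ \sup_{a_{j-1}^k+L\le t\le a_j^k-L}\operatorname{dist}(x^k(t),C_j)=0. \tag{3.7}$$

*Proof* By (A1) and the Arzelà–Ascoli theorem, any time shifts of the segments $x^k|_{[0,\tau_k]}$ have subsequences converging locally uniformly to trajectories in $K$.

The limit set of a forward or backward half-trajectory in $K$ is invariant and connected, and $E$ is constant on it. By (A2) it lies in one critical element. Choose $\rho_0>0$ so that the closed $\rho_0$-neighborhood $U_C$ of each critical element $C$ meets no other. A complete trajectory in $K\cap U_C$ approaches $C$ in both directions. Hence $E$ is constant along it, and it lies in $C$.

Start with $a_0^k=0$ and $\gamma_0=x(\cdot,w^*)$. Suppose that $a_{j-1}^k$ and $\gamma_{j-1}$ are constructed and $\tau_k-a_{j-1}^k\to\infty$. Let $C_j$ contain the forward limit set of $\gamma_{j-1}$. Choose $L_0\ge0$ with $\operatorname{dist}(\gamma_{j-1}(t),C_j)<\rho_0$ for $t\ge L_0$. Let $b^k$ be the first time in $[a_{j-1}^k+L_0,\tau_k]$ at which $\operatorname{dist}(x^k,C_j)=\rho_0$, or $\tau_k$ if there is none. Then $b^k-a_{j-1}^k\to\infty$.

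Along a subsequence, $\tau_k-b^k$ is bounded or tends to infinity. In the first case put $a_j^k=\tau_k$ and $r=j$. In the second put $a_j^k=b^k$. Extract a limit $\gamma_j$ of $x^k(a_j^k+\cdot)$. It lies in $U_{C_j}$ at all sufficiently negative times, so it approaches $C_j$ backward.

In the second case $\gamma_j$ is not contained in $C_j$, and so $E(C_{j+1})<E(C_j)$. The construction therefore stops after at most $N$ steps. The hypothesis at $\tau_k$ gives $\max_iH_i(\gamma_r(0),w^*)=0$.

If (3.7) failed, suitable shifts would converge to a complete trajectory in $K\cap U_{C_j}$ not contained in $C_j$. We have excluded this. □

We can now state the main result.

**Theorem 3.1** *Let $w^k$ be $\delta_k$-KKT points with horizons $T_k\in\mathbb T$, where $\delta_k\to0$ and $T_k\to T\in(0,\infty]$. Let $w^*$ be an accumulation point of $\{w^k\}$. If $T=\infty$, suppose that Assumption 2.2 holds at $w^*$. If one of its critical elements is a closed orbit, suppose also that $H\in C^2$ and $\delta_kT_k^2\to0$. Then:*

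(a) *$w^*$ is feasible for (1.2) and stationary.*

(b) *If $w^*$ has no multiplier with $\alpha=0$, then it is a KKT point. In this case the multipliers $(\lambda^k,\mu^k,\sigma^k)$ and the $L^1$ norms of their adjoint arcs are bounded along every subsequence converging to $w^*$.*

(c) *If $T<\infty$ and $\|\lambda^k\|+|\mu^k|+|\sigma^k|$ is bounded, then $w^*$ is a KKT point.*

Part (c) is the theorem of [19].

*Proof* We pass to subsequences without relabeling, beginning with one on which $w^k\to w^*$. Every $t<T$ eventually belongs to $[0,T_k]$. Hence (3.4), (3.6) and continuity give feasibility.

(i) *Normalization.* Let $\tau_k$ be the largest point of $\operatorname{supp}\sigma^k$, with $\tau_k=0$ if $\sigma^k=0$. Let $p^k$ be the adjoint arc of $\sigma^k$, which vanishes after $\tau_k$. Divide $\lambda^k,\mu^k,\sigma^k,p^k$ by

$$N_k=1+\|\lambda^k\|+|\mu^k|+|\sigma^k|+\|p^k\|_{L^1},$$

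keep their names, and put $\alpha_k=1/N_k$. Then

$$\alpha_k+\|\lambda^k\|+|\mu^k|+|\sigma^k|+\|p^k\|_{L^1}=1. \tag{3.8}$$

By (2.2) and (3.4), with functions evaluated at $w^k$ and along $x^k$,

$$\alpha_k\nabla f+\nabla c\,\lambda^k+\int\nabla g\,d\mu^k+\nabla\xi\,p^k(0)+\int\big(F_w^Tp^kdt+H_w^Td\sigma^k\big)\to0. \tag{3.9}$$

We may assume that $\alpha_k\to\alpha$, $\lambda^k\to\lambda$, and $\mu^k\to\mu$ weakly, so that $|\mu^k|\to|\mu|$. By (3.5), a neighborhood of a point where a constraint is inactive at $w^*$ eventually carries no mass for that constraint. This gives the support conditions for $\mu$ and for all limits of measures taken below.

Suppose first that $\{\tau_k\}$ is bounded, as it is when $T<\infty$. Then $\sigma^k\to\sigma_0$ weakly on a compact interval, and (3.4) gives the classical equation in the limit. Since $\|p^k\|_{L^1}\le M|\sigma^k|$, (3.8) implies $(\alpha,\lambda,\mu,\sigma_0)\ne0$. We have a multiplier with $r=0$.

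It remains to treat $\tau_k\to\infty$. Take the chain and times of Lemma 3.1.

(ii) *Limits on the legs.* By (A1), the segments $x^k|_{[0,\tau_k]}$ lie in a fixed compact set. Hence (2.1) and (3.8) bound both the supremum and the total variation of $p^k$, uniformly in $k$.

Shift time by $a_j^k$. Along a subsequence, the shifted measures converge vaguely on $I_j$ to a finite measure $\sigma_j$. By Helly's theorem the shifted arcs converge pointwise to a function $\tilde p_j$, which is integrable by Fatou's lemma. Equation (2.1) passes to the limit whenever its endpoints are not atoms of $\sigma_j$. The endpoint $a=0$ is also allowed for $j=0$.

For $j<r$, let $b\to\infty$ through non-atoms with $\tilde p_j(b)\to0$, which is possible by integrability. For $j=r$, use that $p^k$ vanishes after $\tau_k$. In both cases $\tilde p_j$ agrees, off the atoms, with a solution $p_j$ of (3.1), and $p^k(0)\to p_0(0)$. By (3.1), $p_j$ has limits at the infinite ends of $I_j$. These limits are zero because $p_j\in L^1$.

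(iii) *Limits on the critical elements.* Choose $L>0$ such that $\pm L$ are not atoms of any $\sigma_j$. For large $k$, the interval $[0,\tau_k]$ is partitioned into windows and passages,

$$W_j^k=a_j^k+\big(I_j\cap[-L,L)\big),\qquad P_j^k=[a_{j-1}^k+L,\ a_j^k-L).$$

Let first $k\to\infty$ and then $L\to\infty$. By (ii) and (3.7):

- the integrals over $W_j^k$ of $F_w^Tp^kdt+H_w^Td\sigma^k$ and of $\|p^k\|dt$, and the mass of $\sigma^k$ there, tend to the corresponding quantities on $I_j$;
- the values of $p^k$ at both ends of $P_j^k$ tend to zero;
- $\sup_{P_j^k}\operatorname{dist}(x^k,C_j)$ tends to zero.

By a diagonal argument, these statements hold as $k\to\infty$ for a sufficiently slowly growing sequence $L=L_k\to\infty$. Fix such a sequence.

Let $\pi_j^k$ and $\nu_j^k$ be the images under $t\mapsto x^k(t)$ of the measures $p^kdt$ and $\sigma^k$ restricted to $P_j^k$. They are bounded by (3.8), and their supports approach $C_j$. We may assume that they converge weakly to measures $\pi_j,\nu_j$ on $C_j$, with $|\nu_j^k|\to|\nu_j|$.

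Applying (2.3) on $P_j^k$ gives the equation in (3.2), since the boundary terms vanish in the limit. Splitting the last integral of (3.9) into windows and passages gives (3.3).

The inequality in (3.2) is trivial for an equilibrium. Suppose that $C_j$ is a closed orbit. Since $H\in C^2$, the second time derivatives of $h(w^k,\cdot)$ are uniformly bounded on $[0,\tau_k]$. If $t\ge1$ belongs to $\operatorname{supp}\sigma_i^k$, then for large $k$ Taylor's formula gives

$$\delta_k\ge h_i\big(w^k,t-\sqrt{\delta_k}\big)\ge-\delta_k-\sqrt{\delta_k}\,\dot h_i(w^k,t)-M\delta_k.$$

Thus $\dot h_i(w^k,t)\ge-M\sqrt{\delta_k}$. Taking $V=F(\cdot,w^k)$ in (2.3), we get

$$p^k(t)^TF=\sum_i\int_{[t,\infty)}\dot h_i\,d\sigma_i^k\ge-M\sqrt{\delta_k}\qquad(t\ge1).$$

It follows that

$$0\le\int_{P_j^k}|(p^k)^TF|\,dt\le\int F(\cdot,w^k)^Td\pi_j^k+2MT_k\sqrt{\delta_k}. \tag{3.10}$$

The right side tends to $\int F^Td\pi_j$, which is therefore nonnegative.

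(iv) *Nontriviality.* Suppose that all the limit data vanish. Then $\alpha_k,\lambda^k,|\mu^k|,|\sigma^k|$ and the window integrals of $\|p^k\|$ tend to zero. By (3.8),

$$\sum_{j=1}^r\int_{P_j^k}\|p^k\|\,dt\to1. \tag{3.11}$$

Apply Lemma 2.2 on each passage. The endpoint terms and the mass tend to zero. For a hyperbolic equilibrium, $R=0$. For a closed orbit, $R\to0$ by (3.10). For a nonhyperbolic equilibrium, (A3) and (3.5) show that $\sigma^k$ vanishes on $P_j^k$ for large $k$, and $R=\|\pi_j^k(R^d)\|\to0$. Hence every term in (3.11) tends to zero, a contradiction. This proves (a).

(v) If $N_k\to\infty$ along a subsequence converging to $w^*$, the construction gives a multiplier with $\alpha=0$. If $N_k$ is bounded, it gives $\alpha>0$, and we divide by $\alpha$. This proves (b). Under the hypotheses of (c), $N_k$ is bounded, and (c) follows. □

Stationarity is also a necessary condition for optimality. The proof uses the penalty device of McShane [14].

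**Corollary 3.1** *Let $T=\infty$, and let Assumption 2.2 hold at a local minimizer $w^*$ of (1.2), with $H\in C^2$ if a closed orbit occurs. Then $w^*$ is stationary.*

*Proof* Put $\tilde f=f+\|\cdot-w^*\|^2$. Then $w^*$ is the unique feasible minimizer of $\tilde f$ in some closed ball $D$ centered at $w^*$. Let $T_k=k$ and $\delta_k=k^{-3}$. Choose finite grids in $S$ and $[0,T_k]$ such that, for $w\in D$, the bound $\delta_k/2$ on the grids implies (3.6) with $\delta=\delta_k$. Let $w^k$ minimize over $D$ the function

$$\tilde f+\frac{M_k}2\Big(\|c\|^2+\sum_sg(\cdot,s)_+^2+\sum_{i,t}h_i(\cdot,t)_+^2\Big),$$

where the sums run over the grids. The minimum is at most $f(w^*)$. For large enough $M_k$, the norm of $c(w^k)$ and all grid violations are therefore at most $\delta_k/2$.

Every accumulation point of $\{w^k\}$ is feasible and has $\tilde f\le f(w^*)$, so $w^k\to w^*$. For large $k$ the point $w^k$ is interior to $D$. It is then a $\delta_k$-KKT point for $\tilde f$, with multipliers $M_kc$, $M_kg_+$ and $M_k(h_i)_+$. Apply Theorem 3.1 and note that $\nabla\tilde f(w^*)=\nabla f(w^*)$. □

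## 4 The case of a controlling unstable equilibrium

We now take $T=\infty$ and consider a standard mechanism of loss of synchronism. Here the multiplier at infinity has a definite sign, and a rate is available.

**Assumption 4.1** The point $w^*$ is feasible, and $x(t,w^*)$ converges to a hyperbolic equilibrium $e$ with $H(e,w^*)<0$. The unstable manifold of $e$ is one-dimensional, with eigenvalue $\omega>0$. One branch $\gamma^-$ lies in $\{H<0\}$ and converges to a hyperbolic sink $e^-$ in $\{H<0\}$. The other branch $\gamma^+$ lies in $\{H<0\}$ for $t<0$. At $x^+=\gamma^+(0)$ some constraint is active, and $(H_i)_xF>0$ for every active $i$.

**Theorem 4.1** *Assumption 4.1 implies Assumption 2.2, with no closed orbits. Moreover, for every $\beta\in(0,\omega)$ there are $t_0<\infty$ and a $C^1$ function $\psi$ near $w^*$, with $\psi(w^*)=0$, such that the following hold.*

(a) *Near $w^*$, problem (1.2) has the same feasible set as*

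$$\min f(w)\quad\text{s.t.}\quad c(w)=0,\quad g(w,\cdot)\le0\text{ on }S,\quad h(w,\cdot)\le0\text{ on }[0,t_0],\quad\psi(w)\le0. \tag{4.1}$$

(b) *If $w^k\to w^*$ are $\delta_k$-KKT points with $\delta_k\to0$ and horizons $T_k\to\infty$, then $\psi(w^k)\le Me^{-\beta T_k}$ for large $k$. Moreover, $w^*$ satisfies the classical Fritz John conditions of (4.1), with a nonnegative multiplier for $\psi$.*

(c) *Suppose also that $\nabla c(w^*)$ has full column rank, and that some direction annihilated by $c'(w^*)$ has negative inner product with all active inequality gradients of (4.1). Then $w^*$ is a classical KKT point of (4.1), and the distance from $w^k$ to the feasible set of (1.2) is $O(\delta_k+e^{-\beta T_k})$.*

*Proof* (i) *Local description.* Let $v$ be the unstable eigenvector, oriented along $\gamma^+$. Write $x=e+uv+\zeta$, with $\zeta$ in the stable subspace.

We use the stable manifold theorem with parameters (see, e.g., [10]). For $w$ near $w^*$, the local stable manifold of the continued equilibrium is an invariant graph $u=\varphi(\zeta,w)$, on which trajectories converge uniformly to that equilibrium. The function $\varphi$ is $C^1$, and $\varphi$ and $\varphi_\zeta$ vanish at $(0,w^*)$.

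Put $y=u-\varphi(\zeta,w)$. The function $y_xF$ vanishes where $y=0$. It has a continuous $u$-derivative, equal to $\omega$ at $(e,w^*)$. Hence $y_xF=a(x,w)y$, where $a$ is continuous and $a(e,w^*)=\omega$.

Choose a small closed ball $U$ about $e$ on which, for $w$ near $w^*$, we have $H<0$ and $a\ge\beta$, and Lemma 2.1 applies. We also require that the trajectories of $F(\cdot,w^*)$ staying in $U$ for all negative times lie on the local unstable manifold. Take $t_0$ large and define $\psi(w)=y(x(t_0,w),w)$. Then $x(t,w^*)\in\operatorname{int}U$ for $t\ge t_0$, and $\psi(w^*)=0$. For $w$ near $w^*$ with $\psi(w)=0$, the trajectory stays in $U$ after $t_0$.

As long as a trajectory remains in $U$,

$$y(x(t,w),w)=\psi(w)\exp\int_{t_0}^ta\,dt'. \tag{4.2}$$

If $\psi(w)\ne0$, it therefore reaches $\partial U$ at a first time

$$b(w)\le t_0+\beta^{-1}\log\big(M/|\psi(w)|\big).$$

As $w\to w^*$ we have $b(w)\to\infty$. Every limit of points $x(t,w)$ with $t\to\infty$ and $t\le b(w)$ has its backward trajectory in $U$, and so lies on the local unstable manifold. The same holds when $\psi(w)=0$, with $b(w)=\infty$. By (4.2), the exit points accumulate on $\gamma^+$ if $\psi>0$ and on $\gamma^-$ if $\psi<0$.

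Continuous dependence now gives two alternatives for $w$ near $w^*$. If $\psi(w)<0$, the trajectory follows $\gamma^-$ into a small trapping neighborhood of $e^-$, and $h<0$ for all $t\ge t_0$. If $\psi(w)>0$, it follows $\gamma^+$ past $x^+$ and violates a constraint by a fixed amount before time $b(w)+M$. This proves (a). It also gives $T_k\le b(w^k)+M$ whenever $k$ is large and $\psi(w^k)>0$, which is the estimate in (b).

The same description gives (A1) for

$$K=x([0,\infty),w^*)\cup\{e,e^-\}\cup\gamma^-(R)\cup\gamma^+((-\infty,0]).$$

This set consists of at most three arcs meeting only at $e$. Define $E(e)=0$, $E(e^-)=-\pi$ and $E(\gamma^\pm(t))=-\pi/2-\arctan t$. If $x(\cdot,w^*)$ is nonconstant, put $E(x(t,w^*))=1/(1+t)$. Thus Assumption 2.2 holds.

(ii) *Identification of the multiplier.* Take the multiplier constructed in the proof of Theorem 3.1. Its measure $\sigma_0$ is carried by $[0,t_0)$. If $r=0$, we are done, with multiplier zero for $\psi$.

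Otherwise, since the chain ends on a constraint, we have $r=1$, $C_1=\{e\}$ and $\gamma_1=\gamma^+$. Then $\nu_1=0$, and (3.2) gives $\pi_1=0$. The measure $\sigma_1$ is concentrated at $0$. Hence $p_1^TF$ equals the constant $(H_xF)^T\sigma_1(\{0\})$ on $(-\infty,0]$. Integrability forces this constant to be zero. Transversality gives $\sigma_1=0$, and so $p_1=0$.

Along $\gamma_0$, for $t\ge t_0$, define

$$(\bar q(t),\bar z(t))=\exp\Big(-\int_{t_0}^ta\,dt'\Big)\,(y_x^T,\ y_w^T).$$

Identity (4.2) holds for arbitrary nearby initial data $(x,w)$ at time $t_0$, with $y(x,w)$ in place of $\psi(w)$. Differentiate it at $(\gamma_0(t_0),w^*)$. Since $y$ vanishes there, continuity of $a$ suffices for this. We find that $(\bar q,\bar z)$ solves the adjoint equation of the system $\dot x=F$, $\dot w=0$, namely

$$\dot{\bar q}=-F_x^T\bar q,\qquad\dot{\bar z}=-F_w^T\bar q.$$

Both functions decay exponentially, so $\bar z(t_0)=\int_{t_0}^\infty F_w^T\bar q\,dt$. Continue $\bar q$ to $[0,t_0]$ as a solution of its equation. The formula for $x_w$ in Proposition 2.1 then gives

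$$\nabla\psi(w^*)=\nabla\xi\,\bar q(0)+\int_0^\infty F_w^T\bar q\,dt.$$

In Lemma 2.1 the component $q^-$ is now one-dimensional, with coordinate $q^Tv$. By part (ii) of that lemma, a nonzero bounded solution on $[t_0,\infty)$ has $q^Tv\ne0$. The bounded solutions therefore form a line, and $p_0=\kappa\bar q$ on $[t_0,\infty)$ for some $\kappa\in R$. The difference $p_0-\kappa\bar q$ is the adjoint arc of $\sigma_0$. Thus (3.3) becomes

$$\alpha\nabla f+\nabla c\,\lambda+\int\nabla g\,d\mu+\int_{[0,t_0]}\nabla h\,d\sigma_0+\kappa\nabla\psi=0,$$

with $(\alpha,\lambda,\mu,\sigma_0,\kappa)\ne0$.

(iii) *The sign of $\kappa$.* The set

$$Q=\{q:\ q^Tv>0,\ \|q^+\|_e<\|q^-\|_e\}$$

is an open convex cone. By Lemma 2.1 it is backward invariant for homogeneous adjoint solutions along segments in $U$.

For each $i$ active at $x^+$, let $q_i$ be the homogeneous adjoint solution along $\gamma^+$ with $q_i(0)=(H_i)_x^T$. Then $q_i^TF$ is a positive constant, while $F\to0$ as $t\to-\infty$. So $q_i$ is unbounded backward. If $q_i^+$ attained the maximum at arbitrarily negative times, Lemma 2.1(ii) would make $q_i$ decay backward. Hence $q_i^-$ is strictly largest for all sufficiently negative $t$. Since $F/\|F\|\to v/\|v\|$ along $\gamma^+$ as $t\to-\infty$, the sign of $q_i^Tv$ is eventually that of $q_i^TF$. Thus $q_i(-L)\in Q$ for all large $L$.

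By Lemma 3.1, we can fix such an $L$ for which $x^k$ lies in $U$ on $[t_0,\tau_k-L]$ for all large $k$. The atoms of $\sigma^k$ in $[t_0,\infty)$ lie at times $\tau_k-o(1)$ and belong to constraints active at $x^+$. Therefore $p^k(\tau_k-L)$ is a positive combination of vectors within $o(1)$ of the $q_i(-L)$, and it belongs to $Q$. Backward invariance gives $p^k(t_0)\in Q$. Since $y_xv=1$, we conclude that $\kappa=p_0(t_0)^Tv\ge0$. This completes (b).

(iv) The condition in (c) is the extended Mangasarian–Fromovitz qualification, which excludes $\alpha=0$. Under it, Robinson's stability theorem [16] bounds the distance from a point near $w^*$ to the feasible set of (4.1) by a constant times its largest constraint violation. For $w^k$ this violation is $O(\delta_k+e^{-\beta T_k})$. Now use (a). □

## 5 Examples

In all examples $T=\infty$. The first four have no constraints $c$ or $g$.

### 5.1 Necessity of the additional multipliers

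**Example 5.1** Let $\dot x=\sin x$, $x(0)=w$, $H=x-\pi/2$ and $f=-w$. The feasible set is $w\le0$, so $w^*=0$ is the global minimizer. Since $\tan(x/2)=e^t\tan(w/2)$, the solution for horizon $T_k$ is $w^k=2\arctan e^{-T_k}$. It is active at $T_k$, with gradient $\cosh T_k$ and multiplier $1/\cosh T_k$.

The primal-dual sequence converges to $(0,0)$. Yet $h(0,t)\equiv-\pi/2$, so the KKT system of [19] has no solution at $w^*$. Our system holds with $C_1=\{0\}$, $\alpha=1$ and $p_0(t)=e^{-t}$. Assumption 4.1 holds with $\omega=1$, so Theorem 4.1(c) cannot hold with $\beta>\omega$.

**Example 5.2** Let $\dot x=w-\sin x$, $x(0)=0$, $H=x-3$ and $f=-w$. The global minimizer is $w^*=1$, where $\pi/2$ is a saddle-node. Assumption 2.2 holds with $K=[0,3]$ and $E=-x$. On each leg $p_jF$ is constant and integrable, and $F>0$. So all $p_j$ and $\sigma_j$ vanish. The only multipliers have $\pi_1=\alpha$, which shows that the terms on critical elements are needed.

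**Example 5.3** Let $\dot x=\sin x$, $x(0)=w_1$, $H=\sin x-w_2$ and $f=w_2$. For $0<w_1<\pi/2$, the point $(w_1,1)$ is a local minimizer and an exact KKT point for all long horizons. These points converge to $w^*=(0,1)$ as $w_1\downarrow0$. Assumption 2.2 holds there with $K=[-\pi,\pi]$ and $E=\cos x$.

The constant leg $\gamma_0$ contributes only multiples of $(1,0)^T$ to (3.3), and $C_1=\{0\}$ contributes nothing. The system holds with a unit atom at the end of the leg from $0$ to $\pi/2$. Thus the later legs are needed as well. The point $w^*$ is not a local minimizer, but it is a limit of local minimizers.

### 5.2 Necessity of a spectral condition

**Example 5.4** Let $J$ be the rotation of $R^2$ by a right angle, and take

$$\dot x=Jx+\frac{\|x\|^2}{1+\|x\|^2}\,x,\qquad x(0)=(w,0)^T,\qquad H=\|x\|^2-1,\qquad f=-w.$$

The only feasible point is $w^*=0$. It is the limit of the finite-horizon minimizers, which are exact KKT points. Conditions (A1) and (A2) hold on the unit disc with $E=-\|x\|^2$, but the origin has eigenvalues $\pm i$.

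Along $\gamma_0\equiv0$ there is no contact and $\|p_0\|$ is constant, so (3.1) and integrability give $p_0=0$. For a chain of length one, $\nu_1=0$, and $\pi_1=0$ because $J$ is invertible. The leg $\gamma_1$ meets the unit circle transversally, so $\sigma_1=0$ and $p_1=0$ as in Sect. 4. Then (3.3) gives $\alpha=0$, and there is no multiplier. Hence (A3) cannot be omitted from Theorem 3.1.

### 5.3 Available transfer capability of a single machine

The post-fault model in Sect. 5.1 of [19] has the form

$$\dot x_1=x_2,\qquad\dot x_2=a_1\big(P(w)-a_2\sin x_1\big)-a_3x_2,\qquad x_1\le2.5,$$

with $a_1,a_2,a_3>0$. Suppose that $P(w^*)>0$. The function

$$E(x,w)=\tfrac12x_2^2-a_1\big(P(w)x_1+a_2\cos x_1\big)$$

satisfies $\dot E=-a_3x_2^2$. Its sublevel sets in $\{x_1\le3\}$ are uniformly bounded for $w$ near $w^*$. Hence (A1) and (A2) hold with

$$K=\{x:\ x_1\le2.5,\ E(x,w^*)\le E(\xi(w^*),w^*)\},$$

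which contains finitely many equilibria.

The Jacobian has trace $-a_3\ne0$. An equilibrium is therefore hyperbolic unless $\cos x_1=0$. In that case zero is a simple eigenvalue and $x_1\ne2.5$, so (A3) holds. Theorem 3.1 thus applies to the infinite-horizon version of this problem at every accumulation point with positive transferred power.

## 6 Final comments

We have extended the convergence theorem of [19] to an infinite horizon under Assumption 2.2, with a further accuracy condition for closed orbits. The multipliers lost at infinity are recovered on a finite chain of connecting orbits. In the setting of Sect. 4 they reduce to one nonnegative multiplier for the stability boundary.

The result concerns accumulation points and stationarity, and it assumes that the finite subproblems can be solved. A limit may lie on the stability boundary, so practical operation still requires a margin. The theorem does not cover homoclinic cycles or chaotic sets in $K$. Example 5.4 shows that equilibria with nonzero imaginary eigenvalues require a different optimality system.
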